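# The Price of Convexity in Joint Structural Estimation of Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint structural estimation learns several Gaussian graphical models by penalized nodewise regressions. For each pair of nodes it uses a known partition of the models into groups that agree on that edge. We determine how well the best convex penalty performs when each model is diagonally dominant with constant $\rho<1$. Suppose that groups have size $m\ge2$, that each node has at most $s\ge2$ active groups, and that active groups have norm at least $\Delta$. For small $\Delta$ and a large number $p$ of nodes, the sample size per model at which some nonrandom convex penalty makes every regression select the right groups is of order $\Gamma^2\Delta^{-2}\log p$, with constants depending only on $\rho$. Here $\Gamma^2$ is the sum of the $m$ largest terms of the series $\sum_{\alpha\in\mathbb N_0^s}\rho^{2(\alpha_1+\cdots+\alpha_s)}$. In the same regime a two-step estimator avoids the factor $\Gamma^2$. The penalty that attains the rate is not a sum over groups, and for fixed $s>\rho^{-2}$ every such sum loses a power of $m$. When partitions cross, graphs of degree two can already force a loss of order $m$.

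**Keywords:** Gaussian graphical model, structured sparsity, convex penalty, lower bound, edge set recovery

## 1. Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. They can be found by regressing each variable on the others with a lasso penalty (Meinshausen and Bühlmann, 2006). This works under an irrepresentability condition, which limits how well an irrelevant variable can be predicted from the relevant ones (Zhao and Yu, 2006; Wainwright, 2009).

When several related models are observed, the evidence for an edge can be pooled (Guo et al., 2011; Danaher et al., 2014). The Joint Structural Estimation Method (JSEM) of Ma and Michailidis (2016) assigns to every pair of nodes its own partition of the models and places a group lasso penalty on the resulting groups. Take groups of size $m$, at most $s$ active groups per node, and active group norms at least $\Delta$. Their Theorem 2 then gives correct selection in all $p$ regressions from order $s(m+\log p)/\Delta^2$ observations per model. It assumes, among other things, an irrepresentability condition at the group level.

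Related guarantees also restrict the models jointly. Obozinski et al. (2011) use a common design, and Wang et al. (2013) impose irrepresentability on an entrywise maximum over models. A group-level condition is essentially necessary for the group lasso (Bach, 2008; Basu et al., 2015), and particular block penalties can do worse than the lasso (Negahban and Wainwright, 2011). These results leave open whether a better penalty would remove the difficulty.

General convex penalties have been studied for other criteria. Bellec (2018) bounds prediction error from below through the noise that a penalty must suppress and the bias that it causes on large signals. The same tension underlies our argument. Celentano and Montanari (2022) establish a barrier for squared error in proportional asymptotics, and Traonmilin et al. (2021) optimize convex regularizers for noiseless recovery.

Here we assume only that each model is diagonally dominant, so that the lasso condition holds in each graph, and we optimize over all convex penalties. There are three contributions, with the lower bounds holding for small $\Delta$ and large $p$.

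1. We prove a lower bound $\Gamma^2\Delta^{-2}\log p$ that requires no separability, symmetry or homogeneity of the penalty. As $m\to\infty$, $\Gamma^2$ tends to $(1-\rho^2)^{-s}$. The linear dependence on $s$ in the JSEM guarantee therefore becomes exponential.
2. We construct a norm that attains this bound.
3. We show that separable penalties can be polynomially worse than this norm, and that crossing partitions can remove the benefit of convex pooling even for graphs of degree two.

Section 2 describes the estimators and Section 3 states the results. Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Joint Estimation with a Convex Penalty

We observe $K$ independent $n\times p$ matrices $\mathbf X^k$, each with independent $\mathcal N(0,\Sigma^k)$ rows. Write $\Omega^k=(\Sigma^k)^{-1}$ and $\theta_{ij}^k=-\omega_{ij}^k/\omega_{ii}^k$. The *pattern* $\mathscr G$ gives a partition $\mathscr G^{ij}=\mathscr G^{ji}$ of $\{1,\dots,K\}$ for each pair of nodes. Throughout, all groups have size at most $m$, and $\|\cdot\|$ is the Euclidean norm. For $g\in\mathscr G^{ij}$ put $\theta_{ij}^{[g]}=(\theta_{ij}^k)_{k\in g}$. The active groups at node $i$ are

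$$J_i=\{(j,g):\ j\ne i,\ g\in\mathscr G^{ij},\ \theta_{ij}^{[g]}\ne0\}.$$

### 2.1 Neighborhood Selection

A *convex selector* consists of nonrandom, finite, convex functions $P_1,\dots,P_p$ of an array $\beta=(\beta_j^k)$. At node $i$ it solves

$$\min_\beta\ \frac1{2n}\sum_{k=1}^K\|\mathbf X_i^k-\mathbf X_{-i}^k\beta^k\|^2+P_i(\beta).\tag{1}$$

The penalties may depend on $n$, on $\mathscr G$ and on all constants in our assumptions. The selector is *correct* if, for every $i$, some minimizer has exactly $J_i$ as its set of nonzero groups. This is the property from which Ma and Michailidis (2016, Theorem 2) deduce graph recovery.

The selector is *separable* if each $P_i$ is a sum of functions of single groups. JSEM is the separable selector with $P_i(\beta)=\sum_{j,g}\lambda_{ij}^g\|\beta_j^{[g]}\|$.

### 2.2 An Illustrative Example

The following informal argument explains the rate. Consider the regression of node 0 in a path $0-l-j$, where $X_l$ and $X_j$ have correlation close to $\rho$. If the penalty shrinks the coefficient of $X_l$ by $z$, the residual has covariance about $\rho z$ with $X_j$. To exclude $j$, the penalty needs a slope that covers this amount plus the noise.

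By convexity, this slope does not diminish when $j$ is truly active. It then causes shrinkage, which a further node must absorb. Contributions from different graphs of a group add in squares, so they accumulate as the argument is repeated. The only limit is that no more than $s$ groups are active at once. Under this constraint, the contributions that arrive after $t$ repetitions are indexed by the vectors $\alpha\in\mathbb N_0^s$ with $|\alpha|:=\sum_a\alpha_a=t$. This suggests the definition

$$\Gamma^2=\Gamma^2(m,s,\rho)=\max_{\mathcal A\subset\mathbb N_0^s,\ |\mathcal A|=m}\ \sum_{\alpha\in\mathcal A}\rho^{2|\alpha|}.\tag{2}$$

### 2.3 The General Case

The same mechanism defines a penalty. Fix a node $i$. For a nonnegative array $x$ and a set $S$ of groups, let

$$M_S^k(x)=\max\{x_j^k:(j,g)\in S,\ k\in g\},$$

where an empty maximum is zero. A *step* chooses a set $S$ with $|S|\le s$ and a nonnegative array $\xi$ whose group norms are at most one. It keeps $x$ on $S$ and replaces every other entry $x_j^k$ by $\rho M_S^k(x)+\xi_j^k$. Let $\mathcal R_i$ be the set of arrays reachable from zero in finitely many steps, and define

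$$N_i(\beta)=\sup_{x\in\mathcal R_i}\sum_{j,k}x_j^k|\beta_j^k|.\tag{3}$$

Reachable entries are at most $1/(1-\rho)$, and one step reaches every $\xi$. Hence $N_i$ is a norm.

## 3. Theoretical Results

Let $\mathcal M=\mathcal M(\mathscr G,s,\rho,\Delta)$, with $0<\rho<1$, be the class of collections $(\Sigma^k)$ satisfying the following assumptions.

**(B1)** All variances equal one, and $\sum_{j\ne i}|\theta_{ij}^k|\le\rho$ for all $i,k$.

**(B2)** $|J_i|\le s$ for all $i$.

**(B3)** For $(j,g)\in J_i$, all entries of $\theta_{ij}^{[g]}$ are nonzero and $\|\theta_{ij}^{[g]}\|\ge\Delta$.

By (B3) the pattern is correctly specified. By (B1) every model has bounded spectrum and satisfies the lasso irrepresentability condition with constant $\rho$ (Lemma B.1). Below, $c$ and $C$ denote positive constants that depend only on $\rho$.

### 3.1 The Optimal Rate for Convex Penalties

An *aligned block* is a set of $s+2$ nodes whose pairwise partitions all contain one common group $g$ of size $m$.

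**Theorem 1** *Let $m,s\ge2$. There is $\Delta_0=\Delta_0(m,s,\rho)>0$ such that the following holds for $\Delta\le\Delta_0$. Suppose that $\mathscr G$ has $L\ge(1500m)^3$ disjoint aligned blocks, and fix a list of at most $L^{1/3}$ convex selectors. If*

$$n<\frac{\rho^2(1-\rho^2)}{216}\cdot\frac{\Gamma^2\log L}{\Delta^2},\tag{4}$$

*then under some member of $\mathcal M$, with probability at least $0.99$, no selector in the list is correct.*

Because the theorem allows a list, it covers a common tuning parameter chosen from a fixed grid by any rule, including BIC.

**Theorem 2** *Let $K\le p$ and let $\mathscr G$ be any pattern. Take $P_i=\lambda N_i+\mu\|\cdot\|_1$, with $\lambda=C_0\sqrt{\log p/n}$, $\mu=C_0\sqrt{\log m/n}$ and a suitable $C_0=C_0(\rho)$. If*

$$n\ge C\Big\{s^2\log p+\frac{\Gamma^2\log p+m\log m}{\Delta^2}\Big\},\tag{5}$$

*then under every member of $\mathcal M$, with probability at least $1-1/p$, the minimizers in (1) are unique and the selector is correct.*

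**Corollary 3** *Let $m,s\ge2$ and let all groups have size exactly $m$. Suppose that $\Delta\le\min(\Delta_0,1/s)$ and $p\ge p_0(K,s)$. The least $n$ at which some convex selector is correct with probability at least $1/2$ throughout $\mathcal M$ lies between $c\,\Gamma^2\Delta^{-2}\log p$ and $C\,\Gamma^2\Delta^{-2}\log p$.*

**Proof** Color each pair of nodes by one of its groups. By Ramsey's theorem, disjoint aligned blocks can be removed until the number of remaining nodes is bounded in terms of $K$ and $s$. For large $p$ this gives $L\ge\max\{\sqrt p,(1500m)^3\}$, and also $m\log m\le\log p$ and $K\le p$. Apply Theorems 1 and 2. ■

The Ramsey step is unnecessary when all graphs share one structure, since then $L=\lfloor p/(s+2)\rfloor$.

Separate lasso regressions detect an entry of size $\Delta/\sqrt m$ from order $m\Delta^{-2}\log p$ observations. Thus $m/\Gamma^2$ measures how many graphs a convex penalty effectively pools. Two regimes follow from (2).

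- We always have $\Gamma^2\le(1-\rho^2)^{-s}$, with equality in the limit $m\to\infty$. For bounded $s$, a fixed fraction of each group is pooled.
- If $s\ge m^{1/t}$ for an integer $t$, then $\Gamma^2\ge\rho^{2t}m/t!$. Once $s$ is a fixed power of $m$, only boundedly many graphs are pooled.

### 3.2 Separable Penalties and Crossing Partitions

A *crossed block* consists of four nodes $0,1,2,3$ and a set $g$ of $m$ graphs. The set $g$ is a group of $\mathscr G^{01},\mathscr G^{02},\mathscr G^{12}$ and $\mathscr G^{13}$, while its members lie in distinct groups of $\mathscr G^{03}$. This occurs when graphs are arranged in a table, with some edges shared along rows and others along columns, as in the second simulation design of Ma and Michailidis (2016).

**Theorem 4** *Theorem 1 remains true under each of the following modifications.*

*(a) The selectors are separable, $s\rho^2>1$, and $\Gamma^2$ is replaced by $\rho^2m^{\tau}$, where $\tau=\log(s\rho^2)/\log s$.*

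*(b) The selectors are group lasso selectors with arbitrary nonnegative weights, $\rho^2\min(m,s)>1$, and $n$ is arbitrary.*

*(c) The blocks are crossed, $s>m$, $\Gamma^2$ is replaced by $\rho^2m$, and $\mathcal M$ is restricted to graphs of maximum degree two.*

For fixed $s>\rho^{-2}$, part (a) shows that every separable penalty loses a power of $m$, while the loss in Theorem 2 stays bounded. Part (b), which is in the spirit of Bach (2008), shows that JSEM can fail at every sample size in this class. Part (c) is an effect of edge-specific partitions. With a single shared structure, degree two means $s=2$ and $\Gamma^2\le(1-\rho^2)^{-2}$.

The factor $\Gamma^2$ is not an information-theoretic requirement. The following benchmark uses the debiasing of Janková and van de Geer (2015). See Ren et al. (2019) for related group tests.

**Proposition 5** *Let $K\le p$, $\Delta\le1/(s^2\sqrt m)$ and $n\ge C(m+\log p)/\Delta^2$. A two-step estimator recovers all $J_i$ with probability at least $1-1/p$ throughout $\mathcal M$.*

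## 4. Discussion

Within $\mathcal M$ and in the regime of Corollary 3, changing the penalty in JSEM can give the rate $\Gamma^2\Delta^{-2}\log p$ and cannot give a better one. Further improvement requires leaving the form (1).

The lower bounds concern the groups selected by each regression on the unit-variance data. They do not cover data-dependent weights, later thresholding, penalized likelihood, or errors repaired by combining the two regressions for an edge. We have not tracked the size of $\Delta_0$, and the bounds need not match when $m\log m$ exceeds $\Gamma^2\log p$. The norm (3) serves to establish sharpness, and we do not know how to evaluate it efficiently.

## Appendix A. Proof of Theorems 1 and 4

We reduce to a single block in A.1 and construct test models in A.2. These give inequalities for the penalty in A.3, which are combined in A.4. In this appendix, constants in $O(\cdot)$ depend only on $(m,s,\rho)$, and $\Delta$ is small in terms of these parameters.

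We use two standard facts. The Gaussian measure of a convex set is a log-concave function of the mean (Prékopa, 1973). Also, for any event $E$ (Tsybakov, 2009, Lemma 2.6),

$$Q_0(E^c)+Q_1(E)\ge\tfrac12\exp\{-\mathrm{KL}(Q_1\|Q_0)\}.\tag{6}$$

### A.1 Reduction to One Block

Number the nodes of a block $0,1,\dots$, and let $P$ be the penalty of node 0 restricted to the block. Put $\delta=L^{-1/3}\le1/(1500m)$, so that $\delta<e^{-8}$. Call $P$ *reliable* if, under every member of $\mathcal M$ on the block, the regression of node 0 on the block has a minimizer with the right groups with probability at least $1-\delta$. For Theorem 4(c), only graphs of degree at most two are considered.

It suffices to show that no $P$ of the stated kind is reliable. Indeed, assign $\lfloor L^{2/3}\rfloor$ blocks to each selector. On each block choose a model that witnesses unreliability, and make the blocks and the remaining nodes independent. A correct minimizer of the full regression is supported in its block, so it also minimizes the restricted problem. The probability that some selector is correct is therefore at most

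$$L^{1/3}(1-\delta)^{\lfloor L^{2/3}\rfloor}\le0.01.$$

Assume from now on that $P$ is reliable. Call a model *admissible* if it satisfies (B1)–(B3) with strict inequalities in (B1) and (B3), except that active groups may contain zeros. Perturbing those precision entries and rescaling gives members of $\mathcal M$ with the same sets $J_i$. By continuity in total variation, reliability extends to admissible models.

Compare the identity model with the model in which nodes 0 and 1 have correlation $2\Delta$ in one graph of $g$. The two success events are almost surely disjoint, because the loss restricted to $(1,g)$ is strictly convex. The divergence is at most $4n\Delta^2$, so (6) gives

$$n\Delta^2\ge\tfrac14\log\{1/(4\delta)\}\ge1.\tag{7}$$

In particular, $n$ exceeds the block size and all minimizers below are almost surely unique.

### A.2 Test Models

Fix $\rho_1\in[\rho(1-\frac1{2m}),\rho)$. For Theorem 4(b), require also that $\rho_1^2\min(m,s)>1$. Put $R_0=(\rho-\rho_1)/2$.

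For an aligned block, let $\mathbb V$ be the space of arrays supported on $(1,g),\dots,(s+1,g)$. For a crossed block, use $(1,g)$ and the groups $(3,h)$ that meet $g$.

An array $u\in\mathbb V$ is *simple* if it has at most one nonzero entry $u_k$ in each graph $k$. Denote the node of that entry by $l(k)$, and the set of nonzero groups of $u$ by $S$. If $S$ is a single group, we let $l(k)$ be its node for every graph in that group. In all simple arrays used below, the nonzero entries have absolute value between a positive constant and $R_0$.

Choose a group $(j,h)\notin S$, called the *probe*, and vectors $a,b\in\mathbb R^h$. With $c_k=(1-u_k^2)^{1/2}$, define

$$X_0^k=u_kX_{l(k)}^k+c_k\varepsilon^k,\qquad X_j^k=a_kX_{l(k)}^k+b_k\varepsilon^k+(1-a_k^2-b_k^2)^{1/2}\tilde\varepsilon^k\quad(k\in h),$$

where the first equation holds for all $k$. All other variables and all $\varepsilon^k,\tilde\varepsilon^k$ are independent standard normal. We take $a_k\in\{0,\pm\rho_1\}$, with $a_k=0$ when $l(k)$ is undefined and $b_k=0$ when $a_k=0$. Either $b=0$ or $2\Delta\le\|b\|=O(\Delta)$.

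For $b=0$, dropping the index $k$, the coefficients are

$$\theta_{0l}=u,\qquad\theta_{jl}=a,\qquad\theta_{l0}=\frac{u(1-a^2)}{1-a^2u^2},\qquad\theta_{lj}=\frac{a(1-u^2)}{1-a^2u^2}.$$

A nonzero $b$ changes these by $O(\Delta)$ and adds $\theta_{j0}=b/c$ and $\theta_{0j}=bc/(1-a^2)$. The absolute row sums are thus at most $R_0+\rho_1+O(\Delta)<\rho$, and all active groups have norm greater than $\Delta$. So the model is admissible whenever (B2) holds. Moreover, $J_0=S$ if $b=0$, and $J_0=S\cup\{(j,h)\}$ otherwise.

Let $\mathcal D$ consist of the responses $\mathbf X_0^k$ and the columns indexed by $S$. Its law does not depend on $a$, $b$ or the probe. Let $\hat u$ minimize (1) over arrays supported on $S$, with residuals $r^k$. Define

$$z_l^k=\langle\mathbf X_l^k,r^k\rangle/n\ \text{ on }S,\qquad\gamma_k=\langle\boldsymbol\varepsilon^k,r^k\rangle/n,\qquad\zeta_k=\langle\mathbf X_j^k,r^k\rangle/n\quad(k\in h),$$

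and abbreviate $z_k=z_{l(k)}^k$. Then $z$ is a subgradient at $\hat u$ of $P$ restricted to $S$. Given $\mathcal D$, the $\zeta_k$ are independent, with

$$\zeta_k\sim\mathcal N\big(a_kz_k+b_k\gamma_k,\ (1-a_k^2-b_k^2)\|r^k\|^2/n^2\big).\tag{8}$$

Let $\mathcal C$ be the set of $\zeta\in\mathbb R^h$ for which $(z,\zeta)$ is a subgradient at $\hat u$ of $P$ restricted to $S\cup\{(j,h)\}$. This set is convex and determined by $\mathcal D$. By the optimality conditions, correct selection implies $\zeta\in\mathcal C$ when $b=0$, and $\zeta\notin\mathcal C$ when $b\ne0$. We call the probability of the opposite event, given $\mathcal D$, the *conditional error*. For an admissible model its mean is at most $\delta$.

By (7) and Chebyshev's inequality, there is an event $\mathcal T$, determined by $\mathcal D$ and of probability at least $0.9$, with the following property. In every graph met by $S$ or by a probe in use, the normalized Gram matrix of $\boldsymbol\varepsilon^k$ and the columns in $S$ is $I+O(\Delta)$. Since $r^k=c_k\boldsymbol\varepsilon^k+\mathbf X_S^k(u-\hat u)^k$, on $\mathcal T$ we have

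$$z=\{I+O(\Delta)\}(u-\hat u)+O(\Delta),\qquad\gamma_k=c_k+O(\Delta)(1+\|z\|),\qquad\|r^k\|^2\ge n/2.\tag{9}$$

### A.3 Inequalities for the Penalty

Put $R=R_0/(8\sqrt{\dim\mathbb V})$.

**Lemma A.1** *$P$ is $O(\Delta)$-Lipschitz on the ball of radius $3R$ in $\mathbb V$. Consequently, if $\|u\|\le2R$, then $\|\hat u-u\|=O(\Delta)$ on $\mathcal T$.*

**Proof** Let $u$ be $\pm R_0$ times a coordinate vector, so that $S$ is a single group. For each graph $k$ of that group, take a probe at another node that contains $k$. Consider the four models with $(a_k,b_k)$ equal to $(\pm\rho_1,0)$ or $(\rho_1,\pm2\Delta)$ and all other entries of $a,b$ zero. Each node has at most two active groups, so these models are admissible. Since $16m\delta<0.9$, Markov's inequality gives a realization in $\mathcal T$ at which all these conditional errors are at most $1/4$.

Suppose that $\rho_1|z_k|\ge\Delta|\gamma_k|$ at this realization. Then one of the means $\rho_1z_k\pm2\Delta\gamma_k$ lies between $-\rho_1z_k$ and $\rho_1z_k$. By log-concavity, the Gaussian law with that mean and the variances for $b=0$ gives $\mathcal C$ mass at least $3/4$. The law (8) differs from it only by a factor $1-O(\Delta^2)$ in one variance, yet gives $\mathcal C$ mass at most $1/4$. This is impossible.

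Hence $|z_k|\le\Delta|\gamma_k|/\rho_1$ throughout the group. By (9), $z=O(\Delta)$ and $\hat u=u+O(\Delta)$. Also $P(\hat u)-P(0)\le\langle z,\hat u\rangle=O(\Delta)$.

The convex hull of the $2\dim\mathbb V$ points $\hat u$ so obtained contains the ball of radius $4R$, because its support function on unit vectors is at least $8R-O(\Delta)$. By convexity, $|P-P(0)|=O(\Delta)$ on that ball, which gives the Lipschitz bound on the smaller ball.

Finally, let $\|u\|\le2R$. On $\mathcal T$, moving from $u$ to $u+v$, with $v$ supported on $S$ and $\|v\|\le R$, changes the objective by at least $\|v\|^2/4-O(\Delta)\|v\|$. Convexity gives the last claim. ■

Write $\Lambda_S=O(\Delta)$ for the Lipschitz constant of $P$ on the arrays in this ball that are supported on $S$. Put

$$\lambda_0=\sqrt{(1-\rho^2)\log(1/\delta)/(2n)}.$$

Let $w$ be simple with $\|w\|\le2R$, and let $v\ne0$ be its part in a group $(j,h)$. An *exchange* erases this part and, for some of the graphs with $v_k\ne0$, writes $\rho_1v_k$ at another node $l(k)$. Let $u\in\mathbb V$ be the result. The associated test model has probe $(j,h)$, $b=0$, and $a_k=\rho_1$ in the rewritten graphs, with $a_k=0$ elsewhere.

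**Lemma A.2** *If this model satisfies (B2), then*

$$P(w)\ge P(u)+\lambda_0\|v\|-O(\Delta)\Lambda_S.$$

**Proof** Choose a realization in $\mathcal T$ with conditional error at most $2\delta$. By (8) and (9), the half-space

$$\Big\{\zeta:\ \langle\zeta,v\rangle\ge\sum_ka_kz_kv_k+\lambda_0\|v\|\Big\}$$

has conditional probability at least $1-\Phi(\sqrt{\log(1/\delta)})>2\delta$. It therefore contains a point $\zeta\in\mathcal C$. The subgradient inequality gives

$$P(w)\ge P(\hat u)+\langle z,w_S-\hat u\rangle+\langle\zeta,v\rangle\ge P(\hat u)+\langle z,u-\hat u\rangle+\lambda_0\|v\|.$$

Now use $\|z\|\le\Lambda_S$ and $\|\hat u-u\|=O(\Delta)$. ■

**Lemma A.3** *Assume $n\Delta^2\le m\log(1/\delta)$. Let $w$ be supported on $(1,g)$, with $\|w\|=R$ and positive entries depending only on $(m,s,\rho)$. There is an array $u$ with $w\le u\le2w$ and*

$$P(u)-P(0)\le2R\Delta/\rho_1+O(\Delta^{3/2}).$$

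**Proof** Put $\eta=\sqrt\Delta$ and $D_k(u)=\{P(u+\eta\mathbf e_k)-P(u)\}/\eta$, where $\mathbf e_k$ is the coordinate vector of node 1 in graph $k$. The difference $D_k(u)-D_k(u-\eta\mathbf e_k)$ is nonnegative. Its integral in $u_k$ telescopes and $|D_k|=O(\Delta)$, so its average over the box $[w,2w]$ is $O(\eta\Delta)$. Fix $u$ in the box at which all these differences are $O(\Delta^{3/2})$, and set $\bar z_k=D_k(u)$. The vector $\bar z$ is nonrandom.

The subgradient inequality gives $D_k(\hat u-\eta\mathbf e_k)\le z_k\le D_k(\hat u)$. On $\mathcal T$, replacing $\hat u$ by $u$ changes these bounds by $O(\Delta^2/\eta)$. Hence $z=\bar z+O(\Delta^{3/2})$ on $\mathcal T$.

Suppose that $\|\bar z\|\ge\Delta/\rho_1$. With probe $(2,g)$, compare the two models

$$(a_k,b_k)=(\rho_1,0)\qquad\text{and}\qquad(a_k,b_k)=(-\rho_1,\ 2\rho_1\bar z_k/c_k),\qquad k\in g.$$

Both are admissible. On $\mathcal T$, their means in (8) differ by $O(\Delta^{3/2})$ and their variance ratios are $1+O(\Delta^2)$. The conditional divergence is therefore

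$$O(n\Delta^3+\Delta^4)\le\tfrac12\log(1/\delta).$$

At some realization in $\mathcal T$, both conditional errors are at most $4\delta$. Then (6) gives $8\delta\ge\sqrt\delta/2$, which is false.

Thus $\|\bar z\|<\Delta/\rho_1$. At any realization in $\mathcal T$,

$$P(u)-P(0)\le\langle z,\hat u\rangle+O(\Delta^2)\le2R\Delta/\rho_1+O(\Delta^{3/2}).\qquad■$$

### A.4 Combining Exchanges

In each case other than Theorem 4(b), we find integers $0\le d_k\le m-1$ such that

$$P(u)-P(0)\ge\lambda_0\sum_{k\in g}\rho_1^{d_k}u_k-O(\Delta^2)\tag{10}$$

for all $u$ supported on $(1,g)$ with $\|u\|\le2R$ and entries bounded below by a positive constant.

This suffices. Put $H=\sum_k\rho^{2d_k}\le m$ and $H_1=\sum_k\rho_1^{2d_k}$. The assumed upper bound on $n$ allows us to apply Lemma A.3 with $w_k=R\rho_1^{d_k}/\sqrt{H_1}$. Together with (10), it gives $\lambda_0\sqrt{H_1}\le3\Delta/\rho_1$. Since

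$$\rho_1\sqrt{H_1}\ge(1-\tfrac1{2m})^m\rho\sqrt H\ge\rho\sqrt H/2,$$

we obtain

$$n\Delta^2\ge\rho^2(1-\rho^2)H\log L/216.\tag{11}$$

This is the required contradiction once $H$ is at least the factor claimed in the theorem.

**Proof of Theorem 1.** Label the graphs of $g$ by the elements $\alpha_k$ of an optimal set in (2), and put $d_k=|\alpha_k|$. Call a node *occupied* if the current array is nonzero there. An exchange that leaves at most $s$ occupied nodes satisfies (B2): nodes 0 and $j$ have at most $s$ active groups, and every other node has at most two.

We claim the following for $1\le q\le s$. Suppose that node $j$ and at most $s-q$ other nodes are occupied. Suppose also that the entries $v_k>0$ at $j$ carry distinct labels that vanish beyond coordinate $q$. Then a sequence of such exchanges erases these entries, leaves all others unchanged, and has total erased norm at least $\sum_k\rho_1^{|\alpha_k|}v_k$.

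We use induction on $\max_k|\alpha_k|$. Among the $s+1$ predictor nodes, choose $q$ unoccupied nodes $l_1,\dots,l_q$. Perform one exchange at $j$, as follows.

- The entry with label zero, if there is one, is not rewritten. The erased norm $\|v\|$ is at least this entry.
- Any other entry is rewritten at $l_f$, where $f$ is the last nonzero coordinate of its label. That coordinate is then reduced by one.

At most $s$ nodes are now occupied. The labels at $l_f$ are distinct and vanish beyond coordinate $f$. Treat $l_1,\dots,l_q$ in this order. When $l_f$ is treated, at most $(s-q)+(q-f)=s-f$ other nodes are occupied, so the induction hypothesis applies. This proves the claim.

Take $j=1$ and $q=s$, and sum Lemma A.2 over the at most $m^2$ exchanges. This gives (10) with $H=\Gamma^2$. ■

**Proof of Theorem 4.** (a) Label the graphs by distinct words of length $t=\lceil\log_sm\rceil$ over an alphabet of $s$ letters. Exchange a single-node array onto the other $s$ nodes according to the first letter. By separability, $P-P(0)$ at the result is the sum of its values at the single-node parts. We may therefore repeat the argument on each part alone, using the next letter. After $t$ rounds each part has one entry, and a final exchange erases it. This gives (10) with $d_k=t$, so $H=m\rho^{2t}\ge\rho^2m^\tau$.

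(b) Let $q=\min(m,s)$ and write $\lambda_l$ for the weight of $(l,g)$, $l\ge1$. Let $j$ have the smallest weight among nodes $1,\dots,q+1$. Place $R/\sqrt q$ at node $j$ in $q$ graphs, and exchange these entries onto the $q$ other nodes, one each. Since $\Lambda_S\le\sum_{l\ne j}\lambda_l$, with the sum over those nodes, Lemma A.2 gives

$$\lambda_jR\ge\Big\{\frac{\rho_1R}{\sqrt q}-O(\Delta)\Big\}\sum_{l\ne j}\lambda_l+\lambda_0R>\lambda_jR.$$

The last inequality uses $\rho_1\sqrt q>1$. This contradiction required no upper bound on $n$.

(c) Exchange all entries of $(1,g)$ onto node 3. No node has more than $m+1\le s$ active groups in the associated model. Then erase the $m$ resulting groups one at a time. This gives (10) with $d_k=1$ and $H=\rho^2m$. Every test model used for the crossed block has all its edges among three nodes, and so do its perturbations in A.1. All degrees are therefore at most two. ■

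## Appendix B. Proof of Theorem 2

### B.1 Consequences of Diagonal Dominance

Write $\|\cdot\|_\infty$ for the maximum absolute row sum of a matrix.

**Lemma B.1** *Under (B1), the eigenvalues of $\Sigma^k$ lie in $[1-\rho,(1-\rho)^{-1}]$. For every set $I$ of nodes, $\|(\Sigma_{II}^k)^{-1}\|_\infty\le(1-\rho)^{-1}$. For $j\notin I$, the coefficients $b_j$ of the regression of $X_j^k$ on $X_I^k$ satisfy $\|b_j\|_1\le\rho$.*

**Proof** Drop $k$. Since $1/\omega_{ii}=1-\mathrm{Var}(\sum_j\theta_{ij}X_j)\in[1-\rho^2,1]$, we have $\|\Omega\|_\infty\le(1-\rho)^{-1}$. Gershgorin's theorem gives the eigenvalue bounds.

For $j\notin I$, $E(X_j\mid X_I)=\sum_l\theta_{jl}E(X_l\mid X_I)$. Hence $B=\max_{j\notin I}\|b_j\|_1$ satisfies $B\le\rho\max(1,B)$, so $B\le\rho$. In particular, every marginal again satisfies (B1), which gives the bound on $\Sigma_{II}^{-1}$. ■

### B.2 The Size of Reachable Arrays

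The recursion in the next proof resembles the binomial count of vertices reachable by short paths in graphs of bounded width (Grohe et al., 2018). Here we must also control the accumulation of noise along a path, which we do by working with averages.

**Lemma B.2** *For $x\in\mathcal R_i$, $|S|\le s$ and any set $h$ of at most $m$ graphs, $\sum_{k\in h}M_S^k(x)^2\le C\Gamma^2$.*

**Proof** *Histories.* A history of width $s$ is a sequence of sets $W_0,\dots,W_T$, each containing at most $s$ *items*. Each item belongs to these sets during an interval of times that starts at its birth. It carries a vector $\xi_w\in\mathbb R_+^K$ of norm at most one. The *parents* of an item born at time $t$ are the members of $W_{t-1}$, with $W_{-1}=\emptyset$. A *chain* $w_1,w_2,\dots$ passes from each item to one of its parents.

Suppose that $x$ is produced by steps with sets $S_1,\dots,S_T$, and put $S_{T+1}=S$. Regard each writing of a group as an item. It carries the corresponding part of $\xi$, extended by zero, and the initial contents carry zero. Let $W_t$ be the contents of the groups in $S_{t+1}$ after step $t$. A member of $W_t$ is either born at $t$ or belongs to $W_{t-1}$, so this is a history. Unrolling the steps gives

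$$M_S^k(x)\le\max\sum_{q\ge1}\rho^{q-1}\xi_{w_q}^k,\tag{12}$$

where the maximum is over chains starting in $W_T$.

*A recursion.* The *average* of a chain in graph $k$ is $\sum_q\rho^q\xi_{w_q}^k/\sum_q\rho^q$. Among chains with at most $t$ items, let $U_t^k$ be the largest average of a chain starting in $W_T$. Let $V_t^k$ be the largest average of one starting at a parent of a member of $W_T$. Let $\phi(s,t)$ be the supremum of $\|V_t\|$ over histories of width $s$, so that $\phi(0,t)=\phi(s,0)=0$.

In an average, the items after the first have total weight at most $\rho$. Hence $U_t\le\max_{w\in W_T}\xi_w+\rho V_{t-1}$ coordinatewise, and

$$\|U_t\|\le\sqrt s+\rho\,\phi(s,t-1).\tag{13}$$

If $W_T$ is nonempty, let $v$ be an oldest member, born at time $t_0$. Call the other items *young* if they are born at or after $t_0$, and *old* otherwise. Because $v$ is present from $t_0$ to $T$, the young items form a history of width $s-1$.

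A chain counted by $V_t$ consists of a young piece, then $v$, then an old piece, any of which may be absent. A nonempty young piece is counted by $V_t$ in the young history. A nonempty old piece starts in $W_{t_0-1}$, so it is counted by $U_t$ in the history stopped at $t_0-1$. The average of a chain is at most the largest average of its pieces. Squaring and summing over $k$ gives

$$\phi(s,t)^2\le\phi(s-1,t)^2+1+\{\sqrt s+\rho\,\phi(s,t-1)\}^2.\tag{14}$$

*Solving the recursion.* Let $E(s,t)=\sum_{\alpha\in\mathbb N_0^s,\,|\alpha|\le t}\rho^{2|\alpha|}$ and $f(y)=2y-y^{3/4}$. We show by induction that

$$\phi(s,t)^2\le C_1f\big(E(s,t+1)\big)\tag{15}$$

for a large $C_1=C_1(\rho)\ge1$. For $t=1$, (14) gives $\phi(s,1)^2\le2s^2$, while $E(s,2)\ge\rho^4s^2/2$.

For $t\ge2$ and $s\ge1$, put $E=E(s,t+1)$ and $F=E(s,t)\le E$. Then $E(s-1,t+1)=E-\rho^2F$ and $s\le C\sqrt F$. By (14) and the induction hypothesis,

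$$\phi(s,t)^2\le C_1\{f(E-\rho^2F)+\rho^2f(F)\}+C\sqrt{C_1}\,F^{3/4}.$$

By concavity, $(1-y)^{3/4}\ge1-\kappa y$ on $[0,\rho^2]$, where $\kappa=\{1-(1-\rho^2)^{3/4}\}/\rho^2<1$. Hence

$$(E-\rho^2F)^{3/4}\ge E^{3/4}-\kappa\rho^2F^{3/4}.$$

The expression in braces is therefore at most $f(E)-(1-\kappa)\rho^2F^{3/4}$. For large $C_1$ this proves (15).

*Conclusion.* By (13), (15) and $E(s,1)\ge\rho^2s$, we have $\|U_t\|^2\le CE(s,t)$ for $t\ge1$. This also holds for $U_0=0$. Cutting the sum in (12) after $t$ terms gives

$$M_S^k(x)\le(U_t^k+\rho^t)/(1-\rho).$$

Take the largest $t$ with $\binom{s+t}{t}\le m$. An optimal set in (2) contains every $\alpha$ with $|\alpha|\le t$ and none with $|\alpha|>t+1$. Thus $E(s,t)\le\Gamma^2$ and $m\rho^{2t+2}\le\Gamma^2$, which proves the lemma. ■

### B.3 Selecting the Groups

We use the primal–dual witness method of Wainwright (2009). The norm $N_i$ is the support function of

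$$\mathcal B=\{y:\ |y|\le x\text{ entrywise for some }x\in\overline{\mathrm{conv}}\,\mathcal R_i\}.$$

Each coordinate of a step is a continuous, increasing, convex function of $x$. Hence $\mathcal B$ has the following *closure property*. Let $y\in\mathcal B$ and $|S|\le s$. Suppose that $\tilde y=y$ on $S$ and $|\tilde y_j^k|\le\rho M_S^k(|y|)+\xi_j^k$ elsewhere, where $\xi\ge0$ has group norms at most one. Then $\tilde y\in\mathcal B$. By convexity, Lemma B.2 also holds for $x=|y|$ with $y\in\mathcal B$.

We need a decomposition of Gaussian noise. Let $\nu$ have at most $m$ independent centered Gaussian entries with variances at most $\sigma^2$. With probability at least $1-p^{-5}$,

$$\nu=\nu'+\nu'',\qquad\|\nu'\|\le\sigma(1+\sqrt{10\log p}),\qquad\max_k|\nu''_k|\le\sigma\sqrt{2\log m}.\tag{16}$$

To see this, obtain $\nu'$ by soft thresholding. Then use $E(|Z|-t)_+^2\le e^{-t^2/2}$ for standard normal $Z$, together with Gaussian concentration.

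Fix $i$ and put $S=J_i$. In graph $k$, let $I$ be the set of neighbors of $i$, so that $|I|\le s$, and let $\boldsymbol\varepsilon^k$ be the regression noise. Since $n\ge Cs^2\log p$, Bernstein's inequality gives the following with probability at least $1-p^{-2}$, simultaneously for all $i,k$: $\|\boldsymbol\varepsilon^k\|^2\le2n$, and all entries of $\hat\Sigma^k-\Sigma^k$ are at most $(1-\rho)/(2s)$ in absolute value. Lemma B.1 and a Neumann series then give

$$\|\boldsymbol\varepsilon^k\|^2\le2n,\qquad\|(\hat\Sigma_{II}^k)^{-1}\|_\infty\le2/(1-\rho).\tag{17}$$

For a given $i$, event (17) depends only on the responses and the columns in $S$.

Let $\hat\beta$ minimize (1) over arrays supported on $S$, with residuals $r^k$. Put $z_j^k=\langle\mathbf X_j^k,r^k\rangle/n$ for all $j\ne i$. Restricted optimality gives $\langle z,\hat\beta\rangle=P_i(\hat\beta)$. It also gives $z=\lambda y+y'$ on $S$, where $y\in\mathcal B$ and the entries of $y'$ are at most $\mu$ in absolute value. Decomposing $r^k$ along the column space of $\mathbf X_I^k$, we find on (17) that

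$$\|r^k\|^2/n\le2+(z_I^k)^T(\hat\Sigma_{II}^k)^{-1}z_I^k\le2+Cs(\lambda+\mu)^2\le3.$$

*Inactive groups.* For $j\notin I$ and $j\ne i$, write $X_j^k=b_j^TX_I^k+e_j^k$. The error $e_j^k$ is independent of $(X_I^k,X_i^k)$. Thus $z_j^k=b_j^Tz_I^k+\nu_j^k$. Given the responses and the columns in $S$, the $\nu_j^k$ are centered Gaussian and independent over $k$, with variances at most $3/n$.

Apply (16) to each inactive group. For suitable $C_0$, we get $\|\nu'\|\le\lambda/2$ and $\max_k|\nu''_k|\le(1-\rho)\mu$. Since $\|b_j\|_1\le\rho$, the closure property shows that $z$ lies in the sum of $\lambda\mathcal B$ and the cube of radius $\mu$. This remains true after adding any array supported off $S$ with group norms at most $\lambda/2$. Consequently

$$P_i(\beta)\ge\langle z,\beta\rangle+\frac\lambda2\sum_{(j,g)\notin S}\|\beta_j^{[g]}\|\quad\text{for all }\beta,$$

with equality at $\hat\beta$. The gradient of the loss at $\hat\beta$ is $-z$. Hence every minimizer of (1) is supported on $S$, and by (17) it equals $\hat\beta$.

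*Active groups.* We have

$$\hat\beta_I^k-\theta_{iI}^k=(\hat\Sigma_{II}^k)^{-1}(\mathbf X_I^k)^T\boldsymbol\varepsilon^k/n-(\hat\Sigma_{II}^k)^{-1}z_I^k.$$

Within an active group, and given the design, the first term has independent centered Gaussian entries with variances at most $C/n$. So (16) applies. The entry of the second term in graph $k$ is at most $C\{\lambda M_S^k(|y|)+\mu\}$ in absolute value. By Lemma B.2 and (5), the error in the group has norm at most

$$C(\lambda\Gamma+\mu\sqrt m)\le\Delta/2.$$

Every active group is therefore selected. There are at most $p^3$ triples $(i,j,g)$, so the total failure probability is at most $2p^{-2}\le1/p$. ■

## Appendix C. Proof of Proposition 5

Split each sample in half. We use Theorem 1 of Cai et al. (2011) in the following form. For Gaussian data with unit variances, $\|\Omega\|_\infty\le(1-\rho)^{-1}$, at most $s+1$ nonzero entries per row and $n\ge C\log p$, their symmetric estimator $\tilde\Omega$ has spectral error at most $Cs\sqrt{\log p/n}$ with probability at least $1-4p^{-6}$.

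Compute $\tilde\Omega^k$ from the first half and $\hat\Sigma^k$ from the second, and put

$$T^k=2\tilde\Omega^k-\tilde\Omega^k\hat\Sigma^k\tilde\Omega^k.$$

Given the first half, the mean of $T^k$ is $\Omega^k-(\tilde\Omega^k-\Omega^k)\Sigma^k(\tilde\Omega^k-\Omega^k)$. The bias of a group therefore has norm at most $C\sqrt m\,s^2\log p/n\le\Delta/5$.

For a unit vector $v$, the centered value of $\sum_{k\in g}v_kT_{ij}^k$ is a sum of independent subexponential variables, with about $n/2$ terms of norm at most $C|v_k|/n$ for each $k$. Apply Bernstein's inequality on a $1/2$-net of at most $5^m$ vectors. The centered group then has norm at most $\Delta/5$, except with probability $2\cdot5^me^{-cn\Delta^2}\le p^{-6}$.

Active groups satisfy $\|\omega_{ij}^{[g]}\|\ge\|\theta_{ij}^{[g]}\|\ge\Delta$. A union bound shows that selecting the groups with $\|T_{ij}^{[g]}\|>\Delta/2$ recovers all $J_i$ with probability at least $1-1/p$. ■

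## References

F. Bach. Consistency of the group lasso and multiple kernel learning. *Journal of Machine Learning Research*, 9:1179–1225, 2008.

S. Basu, A. Shojaie, and G. Michailidis. Network Granger causality with inherent grouping structure. *Journal of Machine Learning Research*, 16:417–453, 2015.

P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50:170–196, 2022.

P. Danaher, P. Wang, and D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B*, 76:373–397, 2014.

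M. Grohe, S. Kreutzer, R. Rabinovich, S. Siebertz, and K. Stavropoulos. Coloring and covering nowhere dense graphs. *SIAM Journal on Discrete Mathematics*, 32:2467–2481, 2018.

J. Guo, E. Levina, G. Michailidis, and J. Zhu. Joint estimation of multiple graphical models. *Biometrika*, 98:1–15, 2011.

J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9:1205–1229, 2015.

J. Ma and G. Michailidis. Joint structural estimation of multiple graphical models. *Journal of Machine Learning Research*, 17:1–48, 2016.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *Annals of Statistics*, 34:1436–1462, 2006.

S. Negahban and M. J. Wainwright. Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Transactions on Information Theory*, 57:3841–3863, 2011.

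G. Obozinski, M. J. Wainwright, and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Annals of Statistics*, 39:1–47, 2011.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

Z. Ren, Y. Kang, Y. Fan, and J. Lv. Tuning-free heterogeneous inference in massive networks. *Journal of the American Statistical Association*, 114:1908–1925, 2019.

Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

W. Wang, Y. Liang, and E. P. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized lasso. arXiv:1307.7993, 2013.

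P. Zhao and B. Yu. On model selection consistency of lasso. *Journal of Machine Learning Research*, 7:2541–2563, 2006.
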